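# Distributed Gradient Descent for Functional Learning with Unbounded Covariates: The Exact Range of the Number of Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Fan, Shi and Zhou proved that distributed gradient descent functional learning (DGDFL) attains the minimax prediction rate if the covariate is bounded, the slope lies in the reproducing kernel Hilbert space, and the number $m$ of machines is small. We remove the first two hypotheses and determine which $m$ are admissible. Our upper bound needs only $2+2a$ moments of the normalized projections of the covariate, with $0<a\le1$. For Gaussian and Student-$t$ processes we prove a matching lower bound, for every $m$ and every stopping time, with no logarithmic gap. With four moments, the admissible $m$ are those below an explicit power of the sample size. With fewer moments they form a two-sided window. For smooth slopes, too few machines then lose the minimax rate, and averaging local iterates is polynomially more accurate than optimally stopped gradient descent on the pooled data. We also find the exact amount of unlabeled data needed by semi-supervised DGDFL.

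**Keywords:** functional linear model, gradient descent, divide and conquer, heavy tails, saturation, semi-supervised learning

## 1 Introduction

Functional linear regression predicts a scalar from a random curve through the model
$$Y=\eta^*(X)+\epsilon,\qquad \eta^*(X)=\int_\Omega\beta^*(x)X(x)\,dx. \tag{1}$$
Here $\Omega$ is compact, $X$ is a centered square integrable random element of $L^2(\Omega)$, and $\epsilon$ is independent of $X$ with mean zero and variance $\sigma^2$. A predictor $\eta$ is judged by its excess risk $\mathcal E(\eta)-\mathcal E(\eta^*)=\mathbb E_X[\eta(X)-\eta^*(X)]^2$.

Cai and Yuan [2] found the minimax rate when $\beta^*$ belongs to the space $\mathcal H_K$ of a Mercer kernel $K$, under a fourth moment condition on $X$. General spectral methods were treated in [6]. The divide-and-conquer approach, developed for kernel regression in [23, 5, 11, 19, 10], was brought to (1) in [21, 12, 13]. Its gradient descent form, DGDFL, is due to Yu, Fan, Shi and Zhou [22]. Their theorems require $\|L_K^{1/2}X\|$ to be bounded, where $L_K$ is the integral operator of $K$. This excludes Gaussian processes. They leave the case $\beta^*\notin\mathcal H_K$ open, and their conditions on $m$ are only sufficient.

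We study their algorithm with one precaution for unbounded data. A sample $D$ of $N$ independent copies of $(X,Y)$ is split into $m$ blocks $D_j$ of size $n=N/m$. Machine $j$ starts from $\beta=0$. For $k=0,\dots,t-1$ it performs $J$ times the update
$$\beta\leftarrow\beta-\frac{\gamma_k}{Jn}\sum_{(X,Y)\in D_j}(\langle\beta,X\rangle-Y)L_KX,\qquad J=\max\Big\{1,\Big\lceil\frac\gamma n\sum_{(X,Y)\in D_j}\langle L_KX,X\rangle\Big\rceil\Big\}, \tag{2}$$
with $\gamma_k=\gamma(k+1)^{-\mu}$ and $0\le\mu<1$. The $m$ resulting predictors are averaged to give $\overline{\eta_{t,D}}$. Subdividing the steps prevents divergence on a block that contains a very large curve. Under the hypotheses of [22] one always has $J=1$, so (2) is exactly their algorithm. In our setting $\mathbb EJ<2$.

The main contribution is the exact order of the risk of $\overline{\eta_{t,D}}$ in terms of $N$, $m$, $t$ and the tail index of $X$ (Theorem 2). It gives a necessary and sufficient condition on $m$ for minimax optimality (Corollary 1). For heavy tails this condition includes a lower limit on $m$, which to our knowledge has not been observed for this problem.

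## 2 Main results and discussions

Put $U=L_K^{1/2}X$ and $T=\mathbb E[U\otimes U]=L_K^{1/2}L_CL_K^{1/2}$, where $C$ is the covariance function of $X$. Let $(\omega_k,\psi_k)$ be the eigenpairs of $T$ with $\omega_1\ge\omega_2\ge\dots>0$. For $Tf\ne0$ define $\zeta_f=\langle f,U\rangle/\|T^{1/2}f\|$, and write $\zeta_k=\zeta_{\psi_k}$.

The capacity condition is
$$\mathcal N(\lambda):=\operatorname{Tr}\big(T(T+\lambda)^{-1}\big)\le c_0\lambda^{-\alpha}\quad(\lambda>0),\qquad 0<\alpha\le1. \tag{3}$$
The regularity condition is
$$\eta^*(X)=\sum_k\omega_k^{\theta+1/2}\langle g^*,\psi_k\rangle\zeta_k,\qquad\|g^*\|\le1,\quad\theta>-\tfrac12. \tag{4}$$
For $\theta\ge0$ it follows, after rescaling $Y$, from the condition $\beta^*=L_K^{1/2}T^\theta g^*$ of [22]. For $\theta<0$ it is the condition of [12], which allows $\beta^*\notin\mathcal H_K$.

Boundedness is replaced by the tail condition
$$\Psi(s):=\sup_f\mathbb E\min\{\zeta_f^2,s\zeta_f^4\}\le\chi s^a\quad(s>0),\qquad0<a\le1. \tag{5}$$
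It holds whenever $\mathbb E|\zeta_f|^{2+2a}\le\chi$ for all $f$. The fourth moment condition of [2] gives $a=1$.

Lower bounds are proved for every fixed law of the following kind.

**(G)** $X=SX^0$, where $X^0$ is a centered Gaussian process and $S>0$ is independent of it. Moreover $\mathbb ES^2=1$ and $\mathbb E[S^4\mathbf 1_{S^2\le u}]\asymp u^{1-a}$ as $u\to\infty$. Finally $\sigma>0$ and $\omega_k\asymp k^{-1/\alpha}$ with $0<\alpha<1$.

Gaussian processes have $a=1$. Student-$t$ processes with $\nu\in(2,4)$ degrees of freedom have $a=\nu/2-1$. Condition (G) implies (3). It also implies (5), because a dyadic sum gives $\mathbb E[S^2\mathbf 1_{S^2>u}]\lesssim u^{-a}$, and $\Psi(s)\le4\,\mathbb E\min\{S^2,sS^4\}$.

Throughout, $\gamma\operatorname{Tr}T<1$, the stopping time $t$ is deterministic, and
$$\lambda=\Big(\sum_{k<t}\gamma_k\Big)^{-1}\asymp t^{-(1-\mu)},\qquad w=\frac{\lambda^{-\alpha}}n,\qquad\Delta=\mathcal E(\overline{\eta_{t,D}})-\mathcal E(\eta^*).$$
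We discard the finitely many $t$ with $\gamma\lambda>1/2$. Implied constants, and constants $c>0$, may depend on $\gamma,\mu,\theta,\sigma$, on a lower bound for $1-\gamma\operatorname{Tr}T$, and on the constants in the hypotheses. They never depend on $N,m,t,\delta$ or $g^*$.

Let $\lambda_N=N^{-1/(2\theta+\alpha+1)}$, and let $t_N=\lfloor\lambda_N^{-1/(1-\mu)}\rfloor$ be the stopping time used in [22]. The target rate is
$$\lambda_N^{2\theta+1}=N^{-\frac{2\theta+1}{2\theta+\alpha+1}}.$$
No estimator improves on it when $\omega_k\asymp k^{-1/\alpha}$ and the noise is Gaussian; see [2, 12, 6]. For any such law of $X$, this follows from Assouad's lemma with $g^*=d^{-1/2}\sum_{d<k\le2d}\pm\psi_k$ and $d\asymp\lambda_N^{-\alpha}$.

Two critical regularities appear below. Both are infinite when $a=1$:
$$\theta_1=\frac12+\frac a{1-a},\qquad\theta_2=\frac12+\frac{2a}{1-a}.$$

### 2.1 Gradient descent functional learning on one machine

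The single-machine algorithm (GDFL) is the baseline. With four moments it does not saturate, but with fewer it can.

**Theorem 1.** *Assume (3)–(5). Let $m=1$ and $\theta'=\min\{\theta,\theta_1\}$. For large $N$, a suitable $t$ gives $\mathbb E\Delta\lesssim N^{-(2\theta'+1)/(2\theta'+\alpha+1)}$. Under (G), $\sup_{g^*}\mathbb E\Delta$ is at least of this order for every $t$.*

### 2.2 Distributed gradient descent functional learning

For $\lambda>0$ and $w=\lambda^{-\alpha}/n$, define
$$\mathcal R(\lambda)=\lambda^{2\theta+1}+\frac{\lambda^{-\alpha}}N+\lambda^2w^{2a}+\frac{\lambda^2w^a}m. \tag{6}$$
The following is our main theorem.

**Theorem 2.** *(i) Assume (3)–(5). There is $w_1\in(0,1]$ such that $\mathbb E\Delta\lesssim\mathcal R(\lambda)$ whenever $w\le w_1$.*

*(ii) Assume (4) and (G). For all $m$, $n$ and $t$,*
$$\sup_{\|g^*\|\le1}\mathbb E\Delta\gtrsim\mathcal R(\bar\lambda),\qquad\bar\lambda=\max\{\lambda,n^{-1/\alpha}\}.$$

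The third term of (6) increases with $m$. The fourth decreases with $m$ when $a<1$. They lead to the two limits
$$m_-=N^{\frac{2\theta+1-2/(1-a)}{2\theta+\alpha+1}},\qquad m_+=N^{\frac{2\theta+1-(2\theta-1)_+/(2a)}{2\theta+\alpha+1}},$$
where $m_-=0$ if $a=1$.

**Corollary 1.** *Assume (3)–(5), and let $N\to\infty$. If*
$$m_-\lesssim m\lesssim m_+, \tag{7}$$
*then some $t\asymp t_N$ satisfies $w\le w_1$ and gives $\mathbb E\Delta\lesssim\lambda_N^{2\theta+1}$. One may take $t=t_N$ if $\theta>1/2$ or if $m/m_+$ is small enough. Conversely, under (G), if any stopping times give $\sup_{g^*}\mathbb E\Delta\lesssim\lambda_N^{2\theta+1}$, then (7) holds.*

The window (7) is nonempty exactly when $\theta\le\theta_2$. It contains $m=1$ exactly when $\theta\le\theta_1$.

For example, take a Student-$t$ process with three degrees of freedom, $\theta=2$ and $\alpha=1/2$. DGDFL attains the minimax rate $N^{-10/11}$ if and only if $N^{2/11}\lesssim m\lesssim N^{4/11}$. The best rate of gradient descent on the pooled data is $N^{-8/9}$.

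By Markov's inequality, Corollary 1 gives $\Delta\lesssim\delta^{-1}\lambda_N^{2\theta+1}$ with confidence $1-\delta$. The factor in [22, Theorem 3] is $\delta^{-2}\log^8(64/\delta)$. The next result gives a logarithmic factor for light tails. It also shows that the lower limit on $m$ is not merely an effect of rare events on the expectation.

**Theorem 3.** *(i) Assume (3)–(5) with $a=1$ and $\theta\ge0$. Suppose that $\|U\|^2$ and $|\epsilon|$ each have a finite exponential moment. Let $m\lesssim m_+$ and let $t$ be as in Corollary 1. For $0<\delta<1$, with probability at least $1-\delta-2me^{-cn}$, every machine has $J=1$ and*
$$\Delta\lesssim\log^4(2/\delta)\,\lambda_N^{2\theta+1}.$$

*(ii) Assume (4) and (G) with $a<1$, Gaussian noise, and $\theta_2-\alpha/2<\theta\le\theta_2$. If $m/m_-\to0$, then no stopping times give $\Delta=O_P(\lambda_N^{2\theta+1})$ uniformly over $\|g^*\|\le1$.*

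In (i) we have $n\gtrsim\lambda_N^{-\alpha}$, so $me^{-cn}$ decays faster than any power of $N$. Part (i) therefore covers the unmodified algorithm of [22] with Gaussian covariates and Bernstein noise.

Boundedness and (5) do not imply each other, so we also give a bound that assumes neither. Define
$$\ell=\langle(T+\lambda)^{-1}U,U\rangle,\qquad W=\min\Big\{1,\frac{1+\ell}n\Big\},\qquad\Phi=\sup_f\mathbb E[W\zeta_f^2]\in[1/n,1].$$

**Theorem 4.** *Assume only (4). There is an absolute constant $c_*>0$ such that, if $\Phi\log(n/(\gamma\lambda))\le c_*$, then*
$$\mathbb E\Delta\lesssim\lambda^{2\theta+1}+\frac{\mathcal N(\lambda)}N+\lambda^2\Phi^2+\frac{\lambda^2\Phi}m. \tag{8}$$

Under the hypotheses of [22], $\|U\|\le\kappa$, so $\Phi\le(1+\kappa^2/\lambda)/n$. With $t=t_N$, (8) then gives the minimax rate for
$$m\le c\min\big\{\lambda_N^{-(2\theta+\alpha)}/\log N,\ \lambda_N^{-(\theta+\alpha+1/2)}\big\}. \tag{9}$$
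This range is polynomially larger than both ranges in [22]. At $\theta=0$, that paper requires $m=1$ and loses a factor $\log^2N$ in the rate.

### 2.3 Semi-supervised DGDFL algorithm

Following [3, 22], let each machine hold $n^*\ge n$ independent covariates, of which $n$ are labeled. It multiplies the labels by $n^*/n$, assigns the response $0$ to the other curves, and runs (2) on all $n^*$ pairs. Put $N^*=mn^*$.

**Theorem 5.** *Assume (3)–(5) with $a=1$, and let $N\to\infty$. If*
$$m\lesssim N^*\lambda_N^{\alpha+(\theta-1/2)_+},$$
*then for some $t\asymp t_N$ the expected excess risk of the semi-supervised estimator is $O(\lambda_N^{2\theta+1})$. Under (G), this condition is necessary for any stopping times to give that rate uniformly in $g^*$.*

The limit is linear in $N^*$, whereas the one in [22, Theorem 5] grows at most like $\sqrt{N^*}$. With enough unlabeled curves, one label per machine suffices.

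### 2.4 Some further remarks

**Earlier restrictions on $m$.** The table lists the exponent $\varkappa$ in $m\lesssim N^{\varkappa/(2\theta+\alpha+1)}$. For earlier work we ignore logarithms and arbitrarily small losses.

| Result | Design | Regularity | $\varkappa$ |
|---|---|---|---|
| DGDFL [22] | bounded | $\theta\ge0$ | $\theta/2$, or $\theta$ for Bernstein noise |
| Kernel spectral methods [10] | bounded | $-\alpha/2<\theta\le1/2$ | $2\theta+\alpha$ |
| Kernel gradient descent [15] | bounded | $\theta>1/2$ | $\max\{\min(2\theta,2),\theta+\alpha/2\}$ |
| Functional ridge [12, Theorem 2] | four moments | $(\alpha-1)/2<\theta\le0$ | $\theta+(1-\alpha)/2$ |
| Corollary 1 with $a=1$ | four moments | $\theta>-1/2$ | $\min\{2\theta+1,\theta+3/2\}$, sharp |

Liu and Shi have further results under higher moment or Gaussian assumptions [12, 13]. Limits that are sharp up to logarithms for particular kernel ridge problems appear in [14].

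**Benefits of splitting.** Splitting is known to help in nonstandard estimation problems [1], with robust merging rules [17], and for interpolating estimators [20]. Here the merging rule is the plain mean and the pooled competitor is optimally regularized. Informally, a block of size $n$ caps the leverage $\ell$ of each curve at $n$. The last two terms of (6) are the squared bias and the variance of this implicit truncation.

**Sources of the methods.** The bias–variance decomposition for averaging is that of [23]. Lemma 2(i) uses the small-ball method [8]. Contour integrals for analytic filters were used in [9]. Leave-one-out resolvent identities are classical in random matrix theory, and [4, 18] contain closely related uses. The quantity $n\Phi$ is a truncated, regularized version of the statistical condition number of [7].

**Scope.** Our lower bounds concern the algorithm (2) with deterministic stopping. For covariates that are bounded but violate (5), we do not claim that (9) is sharp, and our confidence factor there is only $1/\delta$.

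## 3 Preliminary results

### 3.1 Operator form of the iteration

Fix one machine. From now on $U$, $\ell$ and $W$ refer to its last observation. Put
$$\hat T=\frac1n\sum_{i\le n}U_i\otimes U_i,\qquad T_-=\frac1n\sum_{i<n}U_i\otimes U_i,\qquad r_J(s)=\prod_{k<t}(1-\gamma_ks/J)^J.$$
Let $g_J(s)=(1-r_J(s))/s$, $\hat r=r_J(\hat T)$ and $\hat g=g_J(\hat T)$. By induction, the output of (2) is $L_K^{1/2}\hat g\,\frac1n\sum_iY_iU_i$.

The spectrum of $\hat T$ lies in $[0,J/\gamma]$. On this interval $\max\{0,1-s/\lambda\}\le r_J(s)\le e^{-s/\lambda}$. Hence
$$I-\hat T/\lambda\preceq\hat r,\qquad0\preceq\hat r\preceq\lambda(\hat T+\lambda)^{-1},\qquad(\hat T+\lambda)^{-1}\preceq\hat g\preceq2(\hat T+\lambda)^{-1}. \tag{10}$$

Let $B$ be the least number $\ge1$ with $T+\lambda\preceq B(T_-+\lambda)$. It is independent of $U$, and $B\le2/(\gamma\lambda)$. Since $(\hat T+\lambda)^{-1}\preceq(T_-+\lambda)^{-1}\preceq B(T+\lambda)^{-1}$, we have
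$$0\preceq A:=T^{1/2}\hat rT^{1/2}\preceq B\lambda I,\qquad\hat g\hat T\hat g\preceq\hat g\preceq2B(T+\lambda)^{-1}. \tag{11}$$

Lemma 2 below provides a constant $b$ for which
$$\mathbb P(B>b)\lesssim\lambda^4/n. \tag{12}$$
This implies $\mathbb E[B^4\mathbf 1_{B>b}]\lesssim1/n$ and $\mathbb EB^4\lesssim1$. Since $A^2\preceq B\lambda A$, it also gives, for deterministic $v$,
$$\mathbb E\|Av\|^2\le b\lambda\,\mathbb E\langle Av,v\rangle+O(\lambda^2\|v\|^2/n). \tag{13}$$

### 3.2 Empirical operator and basic lemmas

**Lemma 1.** *We have $\Phi\le1/n+3\Psi(\mathcal N(\lambda)/n)$ and $\mathbb P(J>1)\lesssim\min\{\Phi,\Psi(1/n)\}$.*

*Proof.* On $[0,\infty)$, the function $x\mapsto sx^2/(1+sx)$ is convex and lies between $\frac12\min\{x,sx^2\}$ and $\min\{x,sx^2\}$. By Jensen's inequality, every convex combination $Q$ of the $\zeta_k^2$ satisfies $\mathbb E\min\{Q,sQ^2\}\le2\Psi(s)$.

Take $Q=\ell/\mathcal N(\lambda)$ and $s=\mathcal N(\lambda)/n$. The first claim follows from $W\le1/n+\min\{1,sQ\}$ and
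$$\zeta_f^2\min\{1,sQ\}\le\min\{\zeta_f^2,s\zeta_f^4\}+\min\{Q,sQ^2\}.$$

The event $J>1$ means $\frac1n\sum_i\|U_i\|^2>1/\gamma$, while $\mathbb E\|U\|^2=\operatorname{Tr}T<1/\gamma$. Truncation at $n$ and Chebyshev's inequality give
$$\mathbb P(J>1)\lesssim n\mathbb P(\|U\|^2>n)+\tfrac1n\mathbb E[\|U\|^4\mathbf 1_{\|U\|^2\le n}]\le\mathbb E\min\{\|U\|^2,\|U\|^4/n\}.$$
Taking $Q=\|U\|^2/\operatorname{Tr}T$ shows that this is $O(\Psi(1/n))$. Since $\|U\|^2\le2\ell/\gamma$, it is also $O(\mathbb E[W\|U\|^2])=O(\Phi)$. ∎

We use the operator Bernstein inequality [16] (see also [10]) in the following form. Let $H_1,\dots,H_k$ be independent, identically distributed, centered, self-adjoint Hilbert–Schmidt operators. Suppose $\|H_i\|\le\tau$ and $\mathbb EH_i^2\preceq\mathcal V$, with $\mathcal V$ of trace class. Put $L=\log(4\operatorname{Tr}\mathcal V/(\delta\|\mathcal V\|))$. Then, with probability at least $1-\delta$, the norm of $\frac1k\sum_iH_i$ is at most an absolute constant times $\tau L/k+\sqrt{\|\mathcal V\|L/k}$.

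**Lemma 2.** *Let $0<\lambda\le1/(2\gamma)$.*

*(i) Under (3) and (5), there are $b$ and $w_1\in(0,1]$ such that $w\le w_1$ implies $\mathbb P(B>b)\le e^{-cn}$, and hence (12).*

*(ii) If $\Phi\log(n/(\gamma\lambda))\le c_*$, then (12) holds with $b=3$.*

*Proof.* (i) Let $\varphi(x)=\min\{|x|,1\}$, and choose $u\ge1$ with $\chi u^{-a}\le1/2$. From $x^2\le u\varphi(x)+\min\{x^2,x^4/u\}$ we get $\mathbb E\varphi(\zeta_f)\ge q_0:=1/(2u)$.

Let $\mathcal F=\{f:\|T^{1/2}f\|=1,\ \lambda\|f\|^2\le1\}$. On $\mathcal F$ we have $\|(T+\lambda)^{1/2}f\|\le\sqrt2$. Symmetrization and contraction therefore give
$$\mathbb E\sup_{f\in\mathcal F}\Big(\mathbb E\varphi(\zeta_f)-\frac1{n-1}\sum_{i<n}\varphi(\langle f,U_i\rangle)\Big)\le2\sqrt{\frac{2\mathcal N(\lambda)}{n-1}}.$$
For small $w_1$ we have $n\ge2$, and the right side is at most $q_0/4$. By the bounded differences inequality, the supremum is at most $q_0/2$ with probability at least $1-e^{-(n-1)q_0^2/8}$.

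On that event, $\langle T_-f,f\rangle\ge q_0^2/8$ for all $f\in\mathcal F$. By homogeneity, $T\preceq8q_0^{-2}T_-+\lambda$, so $B\le8q_0^{-2}$. Finally $e^{-cn}\lesssim n^{-1-4/\alpha}\le\lambda^4/n$.

(ii) For small $c_*$ we have $\Phi\le1/8$. Put $\tau=8n\Phi\le n$, $y=(T+\lambda)^{-1/2}U$ and $H=\mathbf 1_{\ell\le\tau}\,y\otimes y$. Since $\mathbf 1_{\ell>\tau}\le W/(8\Phi)$, we have $\mathbb EH\succeq\frac78T(T+\lambda)^{-1}$.

Apply the Bernstein inequality to the first $n-1$ copies of $H-\mathbb EH$, with
$$\mathcal V=\tau\big(T(T+\lambda)^{-1}+\psi_1\otimes\psi_1\big),\qquad\delta=(\gamma\lambda)^4/n.$$
Here $\tau\le\|\mathcal V\|\le2\tau$ and $\mathcal N(\lambda)\le1/(\gamma\lambda)$, so $L\le8\log(n/(\gamma\lambda))$. For small $c_*$, the deviation is at most $1/8$ with probability at least $1-\delta$. In that case $\frac n{n-1}T_-+\lambda\succeq\frac34(T+\lambda)$, which gives $B\le3$. ∎

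### 3.3 A contour representation

Let $\Gamma$ consist of the two segments $z=-\lambda+u(1\pm i)$, $0\le u\le1/(2\gamma)$. Close it by the longer arc $\Gamma'$ of the circle $|1-\gamma(z+\lambda)|=2^{-1/2}$, and orient the closed curve positively. This curve encloses $[0,1/\gamma]$, and $\Gamma'$ stays at distance $\gtrsim1$ from that interval. For $z\in\Gamma$ and $s\ge0$,
$$|s-z|\ge(s+\lambda)/\sqrt2. \tag{14}$$
Define a real function $\tilde r$ and an operator $\tilde A$ by
$$\tilde r(s)=\frac1{2\pi i}\int_\Gamma\frac{r_1(z)}{z-s}\,dz,\qquad\tilde A=T^{1/2}\tilde r(\hat T)T^{1/2}.$$

**Lemma 3.** *We have $\int_\Gamma|r_1(z)||dz|\lesssim\lambda$, and $|\tilde r-r_1|\lesssim e^{-c/\lambda}$ on $[0,1/\gamma]$. Under (12), for $p=1,2$,*
$$\mathbb E\|A-\tilde A\|^p\lesssim\lambda^p\big(\mathbb P(J>1)+1/n\big)+e^{-c/\lambda}.$$

*Proof.* For $0\le x\le1/2$ we have $|1-x(1\pm i)|\le1-x/2$. On $\Gamma$ this gives $|1-\gamma_kz|\le1-\gamma_ku/2+\gamma_k\lambda$, so $|r_1(z)|\le e^{1-u/(2\lambda)}$. The first claim follows.

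On $\Gamma'$, convexity gives $|1-\gamma_kz|\le1-\gamma_k/(4\gamma)+\gamma_k\lambda$, so $|r_1(z)|\le e^{1-1/(4\gamma\lambda)}$. Cauchy's formula now gives the second claim.

By (14), $|\tilde r(s)|\lesssim\lambda/(s+\lambda)$ for all $s\ge0$. Hence $\|\tilde A\|\lesssim B\lambda$. Together with (11), this gives $\|A-\tilde A\|\lesssim B\lambda\mathbf 1_{J>1}+e^{-c/\lambda}$. Split according to whether $B\le b$ and use (12). ∎

## 4 Analysis of GDFL algorithm

### 4.1 Resolvent estimates

For $z\in\Gamma$, put $G=(T-z)^{-1}$, $\hat G=(\hat T-z)^{-1}$ and $G_-=(T_--z)^{-1}$. Let $M=T^{1/2}GT^{1/2}$, and define $\hat M$ and $M_-$ from $\hat G$ and $G_-$ in the same way. By (14), $\|M\|\le\sqrt2$ and $\|\hat M\|,\|M_-\|\le\sqrt2B$. Also
$$\tilde A=-\frac1{2\pi i}\int_\Gamma r_1(z)\hat M\,dz. \tag{15}$$

Write $u^\top v$ for the complex bilinear extension of the inner product, and put $q=U^\top G_-U$. The Sherman–Morrison formula gives
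$$\hat G=G_--\frac{G_-UU^\top G_-}{n+q},\qquad U^\top\hat G=\frac n{n+q}U^\top G_-. \tag{16}$$

Let $q_*=\langle|G_-|U,U\rangle$, so that $|q|\le q_*\le\sqrt2B\ell$. For fixed $z\in\Gamma$, the number $1$ and all the numbers $(s-z)^{-1}$, $s\ge0$, lie in one sector of opening $3\pi/4$. Projecting on its bisector gives $|n+q|\ge\cos(3\pi/8)(n+q_*)$. Therefore
$$\frac1{|n+q|}\le\frac3n\le3W,\qquad\frac{q_*}{|n+q|}\le5B\min\{1,\ell/n\}\le5BW. \tag{17}$$

**Proposition 1.** *Under (12), uniformly in $z\in\Gamma$ and in real unit vectors $v$,*
$$\|\mathbb E\hat M-M\|\lesssim\Phi,\qquad\mathbb E|v^\top(M_--M)v|^2\lesssim\Phi.$$

*Proof.* We have $\hat G-G=G(T-\hat T)\hat G$. Exchangeability gives $\mathbb E[\hat T\hat G]=\mathbb E[UU^\top\hat G]$, and independence gives $\mathbb E[UU^\top G_-]=T\,\mathbb EG_-$. With (16), these yield
$$\mathbb E\hat G-G=G\,\mathbb E\Big[\frac{q\,UU^\top G_-}{n+q}\Big]-GT\,\mathbb E\Big[\frac{G_-UU^\top G_-}{n+q}\Big].$$
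For fixed complex $f,f'$, the Cauchy–Schwarz inequality gives
$$\mathbb E\big[W|U^\top f||U^\top f'|\big]\le\Phi\|T^{1/2}f\|\|T^{1/2}f'\|.$$
Apply this conditionally on $U_1,\dots,U_{n-1}$, and use (17). For unit vectors $u,v$ we obtain
$$|u^\top(\mathbb E\hat M-M)v|\le5\Phi\,\mathbb E\big[B\|Mu\|\|M_-v\|\big]+3\Phi\,\mathbb E\big[\|M_-Mu\|\|M_-v\|\big]\lesssim\Phi.$$

For the second claim, $v^\top(\hat M-M_-)v=-y^2/(n+q)$ with $y=U^\top G_-T^{1/2}v$. The Cauchy–Schwarz inequality in an eigenbasis of $T_-$ gives $|y|^2\le\sqrt2Bq_*$. By (17),
$$\mathbb E|v^\top(\hat M-M_-)v|^2\lesssim\frac1n\mathbb E[B^2W|y|^2]\lesssim\frac\Phi n\mathbb EB^4\lesssim\frac\Phi n.$$
The Efron–Stein inequality then gives $\operatorname{Var}(v^\top\hat Mv)\lesssim\Phi$. Combine these two bounds with the first claim and $\Phi\le1$. ∎

### 4.2 Upper bounds for the local error

In the orthonormal coordinates $\zeta_k$, the error of the local predictor is $F+Z$, where
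$$F=T^{1/2}\hat g\,\frac1n\sum_i\eta^*(X_i)U_i-T^{\theta+1/2}g^*,\qquad Z=T^{1/2}\hat g\,\frac1n\sum_i\epsilon_iU_i.$$

**Proposition 2.** *Under (4) and (12),*
$$\|\mathbb EF\|^2\lesssim\lambda^{2\theta+1}+\lambda^2\Phi^2,\qquad\mathbb E\|F\|^2\lesssim\lambda^{2\theta+1}+\lambda^2\Phi.$$

*Proof.* First let $\theta\le1/2$. Put
$$v=T^{\theta-1/2}\mathbf 1_{[\lambda,\infty)}(T)g^*,\qquad v'=T^{\theta+1/2}g^*-Tv,\qquad\rho_i=\eta^*(X_i)-\langle T^{1/2}v,U_i\rangle.$$
Then $\|v\|\le\lambda^{\theta-1/2}$ and $\mathbb E\rho_i^2=\|v'\|^2\le\lambda^{2\theta+1}$. Moreover
$$F=-Av-v'+T^{1/2}\hat g\,\frac1n\sum_i\rho_iU_i.$$
By (11), $\|Av\|\le B\lambda^{\theta+1/2}$. The squared norm of the last term is at most $\|T^{1/2}\hat g\hat T\hat gT^{1/2}\|\cdot\frac1n\sum_i\rho_i^2$. By exchangeability and (11), its expectation is at most $2\mathbb E[B\rho_n^2]=2\,\mathbb EB\,\mathbb E\rho_n^2$. Hence $\mathbb E\|F\|^2\lesssim\lambda^{2\theta+1}$, which gives both claims.

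Now let $\theta>1/2$. Then $F=-Av$ with $v=T^{\theta-1/2}g^*$, and $\|v\|\lesssim1$. By (15), Proposition 1 and Lemmas 1 and 3,
$$\|\mathbb EA-T\,r_1(T)\|\lesssim\lambda\Phi+e^{-c/\lambda}.$$
Since $0\le r_1(s)\le e^{-s/\lambda}$ on the spectrum of $T$, we have $\|T\,r_1(T)v\|\lesssim\lambda^{\theta+1/2}$ and $\langle T\,r_1(T)v,v\rangle\lesssim\lambda^{2\theta}$. The first bound gives the first claim. The second gives $\mathbb E\langle Av,v\rangle\lesssim\lambda^{2\theta}+\lambda\Phi$, and (13) completes the proof. ∎

### 4.3 A lower bound for the local error

Let $X=SX^0$ and $\omega_k\asymp k^{-1/\alpha}$ as in (G). In this subsection we require of $S$ only that $\mathbb ES^2=1$ and that (5) holds. Write $U_i=S_i\sum_k\sqrt{\omega_k}\,\xi_{ik}\psi_k$ with independent standard normal $\xi_{ik}$.

Let $d$ be the least index with $\omega_d\le\lambda/2$. Then $d\asymp\lambda^{-\alpha}$, and $\omega_k\asymp\lambda$ for $k\in\mathcal I:=\{d+1,\dots,2d\}$. For $\tau>0$, define the test vector
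$$\Xi=\frac1n\sum_i\Xi_i,\qquad\Xi_i=S_i^2\mathbf 1_{S_i^2\le\tau}\,\xi_{i1}\sum_{k\in\mathcal I}\xi_{ik}\psi_k,$$
and put $V=\mathbb E[S^4\mathbf 1_{S^2\le\tau}]$. The $\Xi_i$ are centered, and $\mathbb E\|\Xi\|^2=dV/n\asymp wV$.

**Proposition 3.** *There are $h,\lambda_0>0$ and $w_0\in(0,w_1]$ such that, for $\lambda\le\lambda_0$, $w\le w_0$ and $\tau\le h/w$,*
$$|\mathbb E\langle A\psi_1,\Xi\rangle|\ge c\lambda wV-O\Big(\sqrt{wV}\,\big[\lambda\sqrt{\Psi(1/n)+1/n}+e^{-c/\lambda}\big]\Big).$$

*Proof.* Write $\xi_k=\xi_{nk}$, $S=S_n$ and $y_k=\sum_l(M_-)_{kl}\xi_l$, with matrix entries taken in the basis $(\psi_k)$. The vector $\Xi_n$ is centered and independent of $M_-$. Exchangeability and (16) therefore give
$$\mathbb E[\Xi^\top\hat M\psi_1]=-\frac1n\mathbb E\Big[S^4\mathbf 1_{S^2\le\tau}\,\frac n{n+q}\,Q\Big],\qquad Q=\xi_1y_1\sum_{k\in\mathcal I}\xi_ky_k.$$

We first replace $n/(n+q)$ by $1$. Let $\ell_0=\ell/S^2=\sum_k\frac{\omega_k}{\omega_k+\lambda}\xi_k^2$. On the event $S^2\le\tau$, (17) gives $|1-n/(n+q)|\le5Bh\lambda^\alpha\ell_0$. Conditionally on the first $n-1$ observations, the four variables
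$$\lambda^\alpha\ell_0,\qquad\xi_1,\qquad y_1,\qquad\sum_{k\in\mathcal I}\xi_ky_k$$
are independent of $S$. Their $L^4$ norms are $O(1)$, $O(1)$, $O(B)$ and $O(Bd)$ respectively. By Hölder's inequality, the replacement changes the right side by $O(hdV/n)$.

Next, Wick's formula and Proposition 1 give
$$\mathbb EQ=\sum_{k\in\mathcal I}\mathbb E\big[(M_-)_{11}(M_-)_{kk}+(M_-)_{1k}^2\big]=\sum_{k\in\mathcal I}M_{11}M_{kk}+O(d\sqrt\Phi+1).$$
Here we used $\sum_k|(M_-)_{1k}|^2\le2B^2$. Insert $M_{kk}=\omega_k/(\omega_k-z)$ and integrate as in (15), using partial fractions. This gives
$$\mathbb E\langle\tilde A\psi_1,\Xi\rangle=\frac Vn\Big[\sum_{k\in\mathcal I}\omega_1\omega_k\frac{\tilde r(\omega_1)-\tilde r(\omega_k)}{\omega_1-\omega_k}+\lambda d\,O\big(h+\sqrt\Phi+1/d\big)\Big].$$

For $k\in\mathcal I$ we have $r_1(\omega_k)\ge1/2$, while $r_1(\omega_1)\le e^{-\omega_1/\lambda}$. By Lemma 3, each summand is at most $-\omega_k/4$ when $\lambda$ is small. The sum is thus at most $-c\lambda d$. Lemma 1 gives $\Phi\lesssim w^a$. So for small $h,\lambda_0,w_0$ we get $|\mathbb E\langle\tilde A\psi_1,\Xi\rangle|\gtrsim\lambda wV$.

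Finally, replace $\tilde A$ by $A$ using the Cauchy–Schwarz inequality and Lemmas 1 and 3. ∎

## 5 Analysis of DGDFL algorithm

### 5.1 Error decomposition: proofs of Theorem 2(i) and Theorem 4

Let $\bar F$ and $\bar Z$ be the averages of $F$ and $Z$ over the machines, so that $\Delta=\|\bar F+\bar Z\|^2$. The blocks are independent, and $J$ depends only on the covariates. Hence
$$\mathbb E\Delta=\|\mathbb EF\|^2+\frac1m\mathbb E\|F-\mathbb EF\|^2+\frac{\sigma^2}N\mathbb E\operatorname{Tr}(T\hat g\hat T\hat g). \tag{18}$$
By (11), the trace is at most $2B\mathcal N(\lambda)$. Proposition 2 therefore gives (8) whenever (12) holds.

Theorem 4 now follows from Lemma 2(ii). Theorem 2(i) follows from Lemma 2(i), because Lemma 1 gives $\Phi\le1/n+3\chi(c_0w)^a\lesssim w^a$. ∎

### 5.2 Lower bounds: proof of Theorem 2(ii)

Write $\mathcal S=\sup_{g^*}\mathbb E\Delta$. We use (18) to bound $\mathcal S$ below by each term of $\mathcal R(\bar\lambda)$.

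*Step 1: the first term.* For $g^*=\psi_k$ we have $F=-\omega_k^\theta T^{1/2}\hat r\psi_k$. Hence
$$\mathcal S\ge\omega_k^{2\theta+1}\big(\mathbb E\langle\hat r\psi_k,\psi_k\rangle\big)^2.$$
For $k=d+1$, (10) gives $\mathbb E\langle\hat r\psi_k,\psi_k\rangle\ge1/2$. So $\mathcal S\gtrsim\lambda^{2\theta+1}$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^{2n}$ onto the orthogonal complement of the $n$ vectors $(\xi_{il})_{l\le2n}$. By symmetry, $\mathbb E\Pi_{kk}=1/2$. For $k\le2n$, the vector $f=\sum_{l\le2n}\Pi_{lk}\omega_l^{-1/2}\psi_l$ lies in $\ker\hat T$, so $\hat rf=f$. Since $\hat r\succeq0$,
$$\langle\hat r\psi_k,\psi_k\rangle\ge\frac{\langle f,\psi_k\rangle^2}{\|f\|^2}\ge\Pi_{kk}\frac{\omega_{2n}}{\omega_k}.$$
Taking $k=2n$ and $k=1$, we conclude that
$$\mathcal S\gtrsim\bar\lambda^{2\theta+1}+n^{-2/\alpha}. \tag{19}$$
As $\mathcal R(\bar\lambda)\lesssim1$, we may assume from now on that $\bar\lambda$ is below any prescribed constant.

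*Step 2: the second term.* Put $\lambda'=\max\{\lambda,(w_1n)^{-1/\alpha}\}\asymp\bar\lambda$ and $R=(\hat T+\lambda')^{-1}$. Lemma 2(i), applied at $\lambda'$, gives $\mathbb E\langle R\psi_k,\psi_k\rangle\lesssim1/\omega_k$. By (10) and exchangeability,
$$\mathbb E\operatorname{Tr}(T\hat g\hat T\hat g)\ge\mathbb E\operatorname{Tr}(TR\hat TR)=\sum_k\omega_k\mathbb E\langle RU,\psi_k\rangle^2.$$
By the Cauchy–Schwarz inequality, the $k$th summand is at least
$$\big(\mathbb E[\langle RU,\psi_k\rangle\langle U,\psi_k\rangle]\big)^2=\big(\mathbb E\langle R\hat T\psi_k,\psi_k\rangle\big)^2=\big(1-\lambda'\mathbb E\langle R\psi_k,\psi_k\rangle\big)^2.$$
This is at least $1/4$ when $\omega_k/\lambda'$ exceeds a constant. There are $\gtrsim\lambda'^{-\alpha}$ such indices. Hence $\mathcal S\gtrsim\bar\lambda^{-\alpha}/N$.

*Step 3: the last two terms.* Decrease $w_0$ so that $V\asymp\tau^{1-a}$ for $\tau\ge h/w_0$. If $w>w_0$, then $\bar\lambda\asymp n^{-1/\alpha}$. Both terms are then $O(n^{-2/\alpha})$, and (19) suffices.

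So let $w\le w_0$, in which case $\bar\lambda=\lambda$. We may assume $\lambda^2w^a\ge\lambda^{2\theta+1}$, since otherwise (19) suffices again. Take $\tau=h/w$. Then
$$wV\asymp w^a,\qquad\Psi(1/n)+1/n\lesssim n^{-a}=\lambda^{a\alpha}w^a.$$
For small $\lambda$, the error term in Proposition 3 is therefore negligible, and $|\mathbb E\langle A\psi_1,\Xi\rangle|\gtrsim\lambda w^a$. Since $\mathbb E\Xi=0$ and $\mathbb E\|\Xi\|^2\asymp w^a$, the Cauchy–Schwarz inequality gives
$$\mathbb E\|A\psi_1-\mathbb EA\psi_1\|^2\gtrsim\lambda^2w^a.$$
Now (13) and $1/n\le\lambda^{a\alpha}w^a$ give $\|\mathbb EA\psi_1\|\ge\mathbb E\langle A\psi_1,\psi_1\rangle\gtrsim\lambda w^a$.

For $g^*=\psi_1$ we have $F=-\omega_1^{\theta-1/2}A\psi_1$. By (18), $\mathcal S\gtrsim\lambda^2w^{2a}+\lambda^2w^a/m$. ∎

### 5.3 Proofs of Corollary 1 and Theorem 1

*Proof of Corollary 1.* The first two terms of (6) are $O(\lambda_N^{2\theta+1})$ if and only if $\lambda\asymp\lambda_N$. For such $\lambda$ we have $w\asymp m\lambda_N^{2\theta+1}$.

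The third term is then $O(\lambda_N^{2\theta+1})$ if and only if $w\lesssim\lambda_N^{(2\theta-1)/(2a)}$. Together with $w\lesssim1$, this is equivalent to $m\lesssim m_+$.

The fourth term has order $\lambda_N^{2\theta+3}w^{a-1}$. It is $O(\lambda_N^{2\theta+1})$ if and only if $w^{1-a}\gtrsim\lambda_N^2$, that is, $m\gtrsim m_-$.

Necessity follows from Theorem 2(ii), since $\bar\lambda^{-\alpha}/n\le1$. For sufficiency, we have $w\lesssim m/m_+$ at $t=t_N$, and $w\to0$ if $\theta>1/2$. Decreasing $t$ by a constant factor if needed gives $w\le w_1$, and Theorem 2(i) applies. ∎

*Proof of Theorem 1.* Take $\lambda\asymp N^{-1/(2\theta'+\alpha+1)}$, so that $w\asymp\lambda^{2\theta'+1}\to0$. Since $(2\theta'+1)(1-a)\le2$, we have $\lambda^2w^a\lesssim w$. Hence $\mathcal R(\lambda)\lesssim w$, which is the stated rate.

For the lower bound we use Theorem 2(ii). If $\theta\le\theta_1$, the first two terms of (6) suffice. If $\theta>\theta_1$, use the second and fourth terms, $\lambda^{-\alpha}/N$ and $\lambda^{2-a\alpha}N^{-a}$. One decreases in $\lambda$, the other increases, and they are equal at $\lambda=N^{-1/(2\theta_1+\alpha+1)}$. ∎

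### 5.4 Confidence-based results: proof of Theorem 3

Write $\|H\|_p=(\mathbb E\|H\|^p)^{1/p}$. For independent centered Hilbert-valued $H_i$ and $p\ge2$, symmetrization and the Khintchine–Kahane inequality give
$$\Big\|\sum_iH_i\Big\|_p\le2\sqrt p\,\Big(\sum_i\|H_i\|_p^2\Big)^{1/2}. \tag{20}$$

*Proof of (i).* Let $\mathcal G=\{B\le b,\ J=1\}$. Lemma 2(i) and Chernoff's bound give $\mathbb P(\mathcal G^c)\le2e^{-cn}$. Here $F=-T^{1/2}\hat rT^\theta g^*$ is bounded. Proposition 2 and $m\lesssim m_+$ therefore give $\|\mathbb E[F\mathbf 1_{\mathcal G}]\|\lesssim\lambda^{\theta+1/2}$.

On $\mathcal G$ we have $\|F\|\le\sqrt{b\lambda}\,\|\hat r^{1/2}(T+\lambda)^\theta\|$. If $\theta\le1/2$, the Löwner–Heinz inequality gives
$$\hat r\preceq\lambda^{2\theta}(\hat T+\lambda)^{-2\theta}\preceq(b\lambda)^{2\theta}(T+\lambda)^{-2\theta}.$$
If $\theta>1/2$, we use $\|\hat r^{1/2}(\hat T+\lambda)^\theta\|\lesssim\lambda^\theta$. The function $(s+\lambda)^\theta$ is $O(\lambda^{-1/2})$-Lipschitz on $[0,1/\gamma]$, and a Lipschitz function of self-adjoint operators has the same Lipschitz constant in the Hilbert–Schmidt norm. In both cases,
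$$\|F\|\mathbf 1_{\mathcal G}\lesssim\lambda^{\theta+1/2}+\|\hat T-T\|_{\mathrm{HS}}.$$

By (20), the last term has $L^p$ norm $O(p^{3/2}n^{-1/2})$. A second application of (20), across the machines, gives
$$\Big\|\frac1m\sum_jF_j\mathbf 1_{\mathcal G_j}\Big\|_p\lesssim p^2\big(\lambda^{\theta+1/2}+N^{-1/2}\big)\lesssim p^2\lambda_N^{\theta+1/2}.$$
On $\bigcap_j\mathcal G_j$, conditionally on the covariates, (11) and (20) bound the $L^p$ norm of $\bar Z$ by $O(p^{3/2}\sqrt{\mathcal N(\lambda)/N})$. Markov's inequality with $p=2+\log(1/\delta)$ completes the proof. ∎

*Proof of (ii).* Replacing $g^*$ by $-g^*$ changes the sign of $\bar F$ only, and $\max_\pm\|\bar Z\pm\bar F\|\ge\max\{\|\bar F\|,\|\bar Z\|\}$. It is therefore enough to show the following along a subsequence: with probability bounded below, $\|\bar F\|^2$ or $\|\bar Z\|^2$ exceeds $\lambda_N^{2\theta+1}$ by a diverging factor. After passing to a subsequence, one of three cases holds.

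*Case 1: $\lambda/\lambda_N\to\infty$.* Take $g^*=\psi_{d+1}$. The average over the machines of $\langle\hat r\psi_{d+1},\psi_{d+1}\rangle$ lies in $[0,1]$ and has mean at least $1/2$. It is thus at least $1/4$ with probability at least $1/3$. On that event $\|\bar F\|^2\gtrsim\lambda^{2\theta+1}$.

*Case 2: $\lambda/\lambda_N\to0$.* Use $\lambda'$ and $R$ from Step 2. Since $m\le m_-$, we have $\lambda_N^{-\alpha}/n\to0$, and hence $\lambda'/\lambda_N\to0$. The average over the machines of $\operatorname{Tr}(TR\hat TR)$ has mean $\gtrsim\lambda'^{-\alpha}$. Its $L^2$ norm is $O(\lambda'^{-\alpha})$, because each term is at most $B\mathcal N(\lambda')$, with $B$ taken at $\lambda'$.

Apply the Paley–Zygmund inequality to this average, and then conditionally to the Gaussian quadratic form $\|\bar Z\|^2$. It follows that $\|\bar Z\|^2\gtrsim\lambda'^{-\alpha}/N$ with probability bounded below.

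*Case 3: $\lambda\asymp\lambda_N$.* Take $g^*=\psi_1$ and $\tau_N=N^{1/(1+a)}$. Since $\mathbb P(S^2>\tau_N)\lesssim1/N$, the event $\max_{i\le N}S_i^2\le\tau_N$ has probability bounded below. We condition on it.

The data are then independent draws from a new Gaussian scale mixture. Renormalizing $S$ multiplies $T$ by a factor in $[1/2,1]$ and $g^*$ by a bounded factor. The new law satisfies $\Psi(s)\lesssim\min\{s^a,s\tau_N^{1-a}\}$. Thus Propositions 2 and 3 apply to it with constants independent of $N$.

Take $\tau=\min\{h/w,\tau_N\}$, which tends to infinity. Then $V\asymp\tau^{1-a}$ and
$$\Phi\lesssim wV\lesssim w^a,\qquad\Psi(1/n)+1/n\lesssim\lambda^{a\alpha}wV,$$
where the first bound uses Lemma 1. Put
$$s_N^2=\lambda^2wV/m\asymp\lambda^2\tau^{1-a}\lambda_N^{2\theta+1}.$$
The assumption $m/m_-\to0$ gives $\lambda^2w^{a-1}\to\infty$. The assumption $\theta>\theta_2-\alpha/2$ gives $\lambda^2\tau_N^{1-a}\to\infty$. Hence $s_N^2/\lambda_N^{2\theta+1}\to\infty$. Since $m\le m_-\le m_+$, Proposition 2 gives $\|\bar F\|_2\lesssim s_N$.

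Let $\bar\Xi$ be the average of the test vectors over the machines. Proposition 3 gives $|\mathbb E\langle\bar F,\bar\Xi\rangle|=\frac1m|\mathbb E\langle F,\Xi\rangle|\gtrsim\lambda wV/m$. Because $\tau^{1+a}\le N$,
$$\mathbb E\|\bar\Xi\|^4\lesssim\Big(\frac{dV}N\Big)^2+\frac{d^2\tau^2V}{N^3}\lesssim\Big(\frac{wV}m\Big)^2.$$
Hölder's inequality now yields $\|\bar F\|_{4/3}\gtrsim s_N$. Together with $\|\bar F\|_2\lesssim s_N$, the Paley–Zygmund inequality gives $\mathbb P(\|\bar F\|\ge cs_N)\ge c$. ∎

## 6 Analysis of semi-supervised DGDFL algorithm

*Proof of Theorem 5.* Define $\hat T,\hat g,B,F$ and $w$ using all $n^*$ covariates of a machine. The local output is $L_K^{1/2}\hat g\,\frac1n\sum_{i\in\mathcal L}Y_iU_i$, where $\mathcal L$ indexes the labeled curves. By exchangeability, we may take $\mathcal L$ to be a uniformly random subset of size $n$, independent of the data.

Given the covariates, the local error then has mean $F$. Hence (18) holds with one extra nonnegative term, the variance due to $\mathcal L$. Sampling without replacement has no larger variance than sampling with replacement. The extra term is therefore at most
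$$\frac1N\mathbb E\big[\eta^*(X)^2\|T^{1/2}\hat gU\|^2\big]\le\frac4N\,\mathbb EB^2\;\mathbb E[\eta^*(X)^2\ell].$$
Here $X$ is the last covariate, and we used (11).

For $a=1$, letting $s\to0$ in (5) gives $\mathbb E\zeta_f^4\le\chi$. By Fatou's lemma, $\mathbb E\eta^*(X)^4\le\chi(\mathbb E\eta^*(X)^2)^2$. The Cauchy–Schwarz inequality then gives $\mathbb E[\eta^*(X)^2\ell]\lesssim\mathcal N(\lambda)$. Also $\lambda^2w/m\lesssim\lambda^{-\alpha}/N$. So for $w\le w_1$, Proposition 2 bounds the expected excess risk by a constant times
$$\lambda^{2\theta+1}+\frac{\lambda^{-\alpha}}N+\Big(\frac{\lambda^{1-\alpha}}{n^*}\Big)^2.$$

Under (G), Steps 1–3 of Section 5.2 apply with $n^*$ in place of $n$. They give the same expression as a lower bound, evaluated at $\max\{\lambda,(n^*)^{-1/\alpha}\}$. As in the proof of Corollary 1, the rate $\lambda_N^{2\theta+1}$ is attained if $n^*\gtrsim\lambda_N^{-\alpha-(\theta-1/2)_+}$, and under (G) only in that case. Substituting $n^*=N^*/m$ finishes the proof. ∎
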